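# A Short Proof of the Oracle Complexity of Adaptive Low-Rank Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— *Adaptive Low-Rank Gradient Descent* (AdaLRGD) saves directional derivatives by descending in a subspace whose dimension doubles from stage to stage. Jadbabaie, Makur and Reisizadeh proved that it reaches accuracy $\epsilon$ on a smooth and strongly convex objective with oracle complexity at most $\kappa r\ln(2r\Delta_0/\epsilon)$. Here $\kappa$ is the condition number, $r$ the final rank and $\Delta_0$ the initial suboptimality. We give a short, self-contained proof that counts by directions instead of by stages. Each direction is assigned a share of the initial suboptimality, and each query along it multiplies that share by $1-1/\kappa$. The theorem follows by adding up the shares. The same count shows that the factor $2r$ in the logarithm can be replaced by $8$.**

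## I. Introduction

The gradients met in training a learning model often lie close to a subspace of small dimension [1]. A first-order method can then hope to make most of its progress while differentiating in only a few directions. AdaLRGD, introduced by Cosson et al. [2], starts with one direction and admits more as it goes. Jadbabaie, Makur and Reisizadeh bounded its complexity in [3, Theorem 1]. Our purpose is to prove that theorem more simply, with the same schedule and the same constants.

**Problem setup.** Let $f:\mathbb R^d\to\mathbb R$ be differentiable, $L$-smooth and $\mu$-strongly convex, so that for all $\theta,h\in\mathbb R^d$,

$$\frac{\mu}{2}\|h\|^2\le f(\theta+h)-f(\theta)-\langle\nabla f(\theta),h\rangle\le\frac L2\|h\|^2. \tag{1}$$

Write $f^*:=\min f$, $\kappa:=L/\mu$ and $q:=1-1/\kappa$, and note that $0\le q\le e^{-1/\kappa}$. A *query* along a unit vector $\mathbf u$ returns $\partial_{\mathbf u}f(\theta)=\langle\nabla f(\theta),\mathbf u\rangle$. The starting point $\theta_0$ is drawn from a distribution $\rho$, which may be a point mass. As in the analysis of [3], the goal is an output $\hat\theta$ with $\mathbb E[f(\hat\theta)]-f^*\le\epsilon$.

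The proof in [3] introduces a restricted function for each stage and checks through its Hessian that it is smooth and strongly convex. One induction identifies the iterates with those of gradient descent (GD) on that function, and a second identifies the affine subspaces involved. The convergence theorem for GD is then invoked to carry an accuracy guarantee from stage to stage, with the first, intermediate and last stages treated separately.

We replace this by one inequality, valid at every iteration of every schedule (Lemma 1). It follows directly from (1) by a single induction. The proof needs no restricted functions, second derivatives, GD convergence theorem or intermediate accuracy guarantees, and it treats all stages alike.

**Related work.** The only earlier proof of the theorem known to us is the one in [3], from which we take the residuals and the schedule. The fact behind its Lemma 2, that the iterates stay in the active subspace translated to $\theta_0$, is also used here and takes one sentence to justify. We estimate a single step by testing the quadratic upper model on the segment towards a minimizer. This is a standard device for proximal gradient methods; see Nesterov [4], and Karimi, Nutini and Schmidt [5] for short proofs of the rate $1-\mu/L$.

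Bounding a final error by a sum over nested levels is familiar from the cascadic multigrid method of Bornemann and Deuflhard [6]. In optimization, Weissmann, Wilson and Zech [7] unroll a contraction with level-dependent additive errors, and save a logarithmic factor by choosing the levels well. Our contribution is the direction-by-direction form of this accounting, and the observation that the schedule of [3] allots an error of $\epsilon/(2r)$ per direction.

## II. AdaLRGD Algorithm

Fix an orthonormal basis $\mathbf u_1,\dots,\mathbf u_d$ and let $V_k:=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_k)$, with $V_0=\{0\}$. The *residuals* are

$$\Delta_k:=\mathbb E[F_k^*(\theta_0)]-f^*,\qquad F_k^*(\theta_0):=\min_{\theta\in\theta_0+V_k}f(\theta).$$

They satisfy $\Delta_0\ge\Delta_1\ge\dots\ge\Delta_d=0$. We assume $\Delta_0<\infty$, since otherwise the complexity bound is vacuous.

**Algorithm 1** AdaLRGD [2], [3]

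> Set $\theta\leftarrow\theta_0\sim\rho$.
>
> For $s=0,\dots,S$, repeat $T_s$ times: $\quad\theta\leftarrow\theta-\frac1L\sum_{i=1}^{d_s}\partial_{\mathbf u_i}f(\theta)\,\mathbf u_i$.
>
> Return $\hat\theta:=\theta$.

### A. Parameters of AdaLRGD

*1) Ranks:* Stage $s$ has rank $d_s=2^s$, and the final rank $r=2^S\le d$ satisfies

$$\Delta_r\le\epsilon/2<\Delta_{r/2}, \tag{2}$$

where $\Delta_{1/2}$ means $\Delta_0$. Put $d_{-1}:=0$, and let $w_s:=d_s-d_{s-1}$ be the number of directions that enter at stage $s$. These numbers are $1,1,2,4,\dots$, and their sum is $r$.

*2) Stage lengths:* A direction that enters at stage $s$ is queried once in every remaining iteration. We therefore describe the schedule by the number of iterations remaining:

$$N_s:=T_s+\dots+T_S=\kappa\ln\frac{2r\,\Delta_{d_{s-1}}}{w_s\,\epsilon},\qquad 0\le s\le S. \tag{3}$$

This is exactly the schedule of [3]. Indeed, for $S\ge1$, taking differences gives

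$$T_0=\kappa\ln\frac{\Delta_0}{\Delta_1},\qquad T_s=\kappa\ln\frac{2\Delta_{d_{s-1}}}{\Delta_{d_s}}\quad(0<s<S),\qquad T_S=\kappa\ln\frac{4\Delta_{r/2}}{\epsilon}.$$

By (2) and the monotonicity of the residuals, $N_0\ge\dots\ge N_S>0$. The oracle complexity of the schedule is

$$\mathcal C_{\texttt{AdaLRGD}}:=\sum_{s=0}^S d_sT_s=\sum_{s=0}^S w_sN_s. \tag{4}$$

*3) Rounding:* The quantity bounded in [3] is (4), with real $T_s$. An actual run replaces the $N_s$ by integers $m_0\ge\dots\ge m_S\ge m_{S+1}:=0$ and takes $m_s-m_{s+1}$ steps in stage $s$. Unless stated otherwise we use $m_s=\lceil N_s\rceil$, which adds fewer than $r$ queries to (4). Proposition 1 below shows that the bound holds even when rounding is charged for.

## III. Main Results

**Theorem 1** ([3, Theorem 1])**.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\epsilon$ and $r$ satisfy (2). Then AdaLRGD with stepsize $1/L$ returns $\hat\theta$ with $\mathbb E[f(\hat\theta)]-f^*\le\epsilon$, and*

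$$\mathcal C_{\texttt{AdaLRGD}}\le\kappa r\ln(2r\Delta_0/\epsilon).$$

The next two statements go beyond [3], and the proof of Theorem 1 uses neither. The first accounts for rounding, and the second removes the rank from the logarithm.

**Proposition 1.** *In the setting of Theorem 1, let $r\ge2$. The $N_s$ can be rounded, each up or down, so that the run has accuracy $\epsilon$ and makes at most $\kappa r\ln(2r\Delta_0/\epsilon)$ queries.*

**Proposition 2.** *In the setting of Theorem 1, $\mathcal C_{\texttt{AdaLRGD}}\le\kappa r\ln(8\Delta_0/\epsilon)$.*

The restriction $r\ge2$ in Proposition 1 is necessary. For $f(\theta)=\theta^2/2$ on $\mathbb R$ and $\Delta_0=1.1\epsilon$, the algorithm needs one query, whereas $\ln 2.2<1$.

We follow [3] in taking $r$ to be a power of two, but Theorem 1 and Proposition 1 do not depend on this. For any integer $1\le r\le d$, take $S=\lfloor\log_2r\rfloor$ and $d_s=\lfloor r/2^{S-s}\rfloor$, read $\Delta_{r/2}$ as $\Delta_{\lfloor r/2\rfloor}$, and define the schedule by (3). Then $w_s=\lceil d_s/2\rceil$ is nondecreasing and $w_S\ge r/2$, and both proofs apply unchanged.

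### A. Intuitive example: separable quadratic

Take $f(\theta)=\frac12\sum_i\lambda_i\langle\mathbf u_i,\theta-\theta^*\rangle^2$ with $\mu\le\lambda_i\le L$. The $i$th term starts with expectation $\Delta_{i-1}-\Delta_i$. A step that queries $\mathbf u_i$ multiplies this term by $(1-\lambda_i/L)^2\le q$, and any other step leaves it unchanged. A general objective does not split in this way. Lemma 1 shows that it obeys the same upper bound nevertheless, because the active subspaces are nested.

## IV. Proof of Main Results

### A. Proof of Theorem 1

We use the following lemma, with the convention $0^0=1$.

**Lemma 1.** *Run Algorithm 1 with any stage lengths. At any time, let $\theta$ be the current iterate and $n_i$ the number of queries made so far along $\mathbf u_i$. Then*

$$\mathbb E[f(\theta)]-f^*\le\sum_{i=1}^d(\Delta_{i-1}-\Delta_i)\,q^{\,n_i}. \tag{5}$$

Apply (5) at the end of the run. The terms with $i>r$ sum to $\Delta_r$. The directions entering at stage $s$ have $n_i\ge N_s$, and their coefficients sum to at most $\Delta_{d_{s-1}}$. Hence, by (3) and (2),

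$$\mathbb E[f(\hat\theta)]-f^*\le\Delta_r+\sum_{s=0}^S\Delta_{d_{s-1}}e^{-N_s/\kappa}=\Delta_r+\frac{\epsilon}{2r}\sum_{s=0}^S w_s=\Delta_r+\frac\epsilon2\le\epsilon.$$

By (4), $\mathcal C_{\texttt{AdaLRGD}}\le rN_0=\kappa r\ln(2r\Delta_0/\epsilon)$. ∎

### B. Proof of Lemma 1

Consider a step $\theta\to\theta^+$ of rank $k$. Every earlier displacement lies in $V_k$, so $F_k^*(\theta_0)=f(\theta+v)$ for some $v\in V_k$. The displacement $\theta^+-\theta$ is the projection of $-\nabla f(\theta)/L$ onto $V_k$, so it minimizes $\langle\nabla f(\theta),h\rangle+\frac L2\|h\|^2$ over $h\in V_k$. Comparing it with $h=v/\kappa$ and using the two sides of (1) in turn, we get

$$f(\theta^+)-f(\theta)\le\frac1\kappa\Big(\langle\nabla f(\theta),v\rangle+\frac\mu2\|v\|^2\Big)\le\frac1\kappa\big(F_k^*(\theta_0)-f(\theta)\big).$$

Taking expectations shows that the left side $E$ of (5) changes to a value $E^+$ with

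$$E^+-\Delta_k\le q\,(E-\Delta_k).$$

The right side of (5) satisfies this relation with equality. Its terms with $i>k$ still have $n_i=0$ and sum to $\Delta_k$, and the step multiplies each of the other terms by $q$. Both sides start at $\Delta_0$, and $q\ge0$, so (5) follows by induction. ∎

This completes the proof of Theorem 1.

### C. Proof of Proposition 1

Let $n:=\lfloor N_0\rfloor$. It suffices to reach accuracy $\epsilon$ with at most $rn$ queries.

If $N_S\le n-1$, round every $N_s$ up, so that Theorem 1 gives the accuracy. At least half of the $r$ directions enter in the last stage and are queried at most $n-1$ times each. The others are queried at most $n+1$ times each, so the total is at most $rn$.

Otherwise every $N_s$ lies in $(n-1,n+1)$, and we round them all to $n$. This costs $rn$ queries. Since $N_0<n+1$ and $r\ge2$,

$$\Delta_0=\frac{\epsilon}{2r}\,e^{N_0/\kappa}\le\frac\epsilon4\,e^{(n+1)/\kappa}.$$

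If $n=0$, the error is $\Delta_0\le e\epsilon/4<\epsilon$. If $n\ge1$, we use $q^{n-1}\le e^{-(n-1)/\kappa}$ and $2q=1+(1-2/\kappa)\le e^{1-2/\kappa}$. Lemma 1 then bounds the error by

$$\Delta_r+\Delta_0q^n\le\frac\epsilon2+\frac\epsilon4\,q\,e^{2/\kappa}\le\frac\epsilon2+\frac{e\epsilon}{8}<\epsilon.\qquad∎$$

### D. Proof of Proposition 2

For $r=2^S$ we have $\sum_s w_s\log_2(r/w_s)=S+\sum_{j=1}^Sj\,2^{S-j}=2r-2$. Substituting (3) into (4) and using $\Delta_{d_{s-1}}\le\Delta_0$ gives

$$\mathcal C_{\texttt{AdaLRGD}}\le\kappa r\ln\frac{2\Delta_0}{\epsilon}+\kappa(2r-2)\ln2\le\kappa r\ln\frac{8\Delta_0}{\epsilon}.\qquad∎$$
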